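# Robust games with arbitrary type spaces and payoffs in [0,1] have 1/e-equilibria

Claude

*Autonomous unpublished manuscript*

**Abstract.** Aghassi and Bertsimas proved that a robust finite game with a bounded uncertainty set and finite type spaces has an equilibrium, and they stated the same conclusion for arbitrary type spaces. We show that the latter statement is false, even for approximate equilibria, and we prove a sharp replacement. If each player has $a$ actions and payoffs lie in $[0,1]$, then there is a strategy profile at which no type can gain more than $(1-1/a)^a<1/e$. No assumption is made on the type spaces. At the same profile, every type that considers only finitely many opposing type profiles possible plays an exact best response, so the result contains the theorem for finite type spaces. For every $a\ge 2$, the constant is optimal when the number of players is unrestricted. The bound $1/e$ extends to compact metric action spaces and upper semicontinuous payoffs in $[0,1]$.

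**Key words.** Robust games – Private information – Approximate equilibria – Fixed point theorems – Discontinuous games

## 1. Introduction

### 1.1. Robust games with finitely many types

In the robust game model of Aghassi and Bertsimas [1], the players know a set of possible payoff matrices and type profiles, but have no probability distribution over it. After learning his type, a player maximizes his expected payoff in the worst case consistent with that type. The central result of [1] is that equilibria exist when there are finitely many players and actions and the payoff uncertainty set is bounded. It is proved for games without private information [1, Theorem 2] and for finite type spaces [1, Theorem 6].

Existence theorems have also been obtained for minimax regret [11], for multiple priors [12], for general uncertainty-averse preferences [2], and for wider classes of robust games [5, 15]. These results rely on finiteness or continuity assumptions that permit a fixed point argument for best responses.

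### 1.2. Robust games with infinitely many types

Theorem 8 of [1] asserts existence for arbitrary type spaces. Its proof treats the set of behavioral strategy profiles as compact in the supremum norm, which it is not when a type space is infinite. The set is compact in the product topology, but there the worst-case payoffs are only upper semicontinuous. The gap cannot be closed: Section 2.2 gives a counterexample with two players and two actions.

Other work on infinite games does not say what remains true. Reny's theorem for discontinuous games [17] needs a security condition that robust games can violate. Khan, Pedersen and Stinchcombe [13] obtain equilibria of general infinite games by passing to finitely additive mixtures, whereas we keep the strategies and payoffs of [1]. Hellman [10] and Simon and Tomkowicz [18] construct Bayesian games without measurable approximate equilibria. The obstruction here is different, since the model of [1] imposes no measurability and our examples have only countably many types.

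We therefore ask how small the gain from deviating can be made for all types at once. With $a$ actions and payoffs in $[0,1]$, uniform randomization limits it to $1-1/a$, which tends to $1$. We know of no earlier bound below $1$ that is independent of the numbers of players and actions.

### 1.3. Contributions and structure of the paper

After reviewing the model in Section 2, we prove the following results.

1. In Section 3, we prove an existence theorem for all robust finite games with bounded uncertainty sets (Theorem 3). At one and the same profile, the gain available to each type with $a$ actions satisfies two bounds. The first is $(1-1/a)^a$ times the range of its worst-case payoff. The second is $(1-1/a)/2$ times the error it would make by computing its worst case over a prescribed finite set of opposing type profiles. For finite type spaces the second bound can be taken to be zero, which recovers [1, Theorems 2 and 6].

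2. In Section 4, we show that neither constant can be lowered, for any $a\ge2$, even with finite uncertainty sets and countable type spaces. The examples for the first constant use many players. Those for the second use two.

3. In Section 5, we obtain $1/e$-equilibria when action spaces are compact metric and payoffs are upper semicontinuous with values in $[0,1]$.

The existence proof has two ingredients. First, considering more opposing types can only lower a worst-case payoff, and concave functions that are ordered pointwise have a common approximate maximizer. Second, we prove that this property of finite ordered families suffices for approximate equilibrium, however many types there are.

### 1.4. Notation

We write $[n]=\{1,\dots,n\}$. The probability simplex in $\mathbb R^a$ is $S_a$, and its vertices are $e_1,\dots,e_a$. A point $x$ is an *$\varepsilon$-maximizer* of a function $f$ if $f(x)\ge\sup f-\varepsilon$. Inequalities between functions are pointwise. Finally,

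$$
c_m=\Big(1-\frac1m\Big)^m,\qquad d_m=\frac12\Big(1-\frac1m\Big).
$$

Thus $c_2=1/4$, $c_3=8/27$, and $c_m$ increases to $1/e$.

## 2. Review of robust games

### 2.1. Formalization of the model

We follow [1, Section 7]. There are $N<\infty$ players. Player $i$ has action set $[a_i]$, where $2\le a_i<\infty$, and an arbitrary nonempty type space $\Theta_i$. As in [1], such a game is called *finite* even if its type spaces are infinite.

A payoff matrix $P$ gives each player $i$ a payoff $P^i$ at each action profile. We write $\pi_i(P;x^1,\dots,x^N)$ for its expectation under independent mixed actions $x^1,\dots,x^N$. The players know a set $U$ of payoff matrices, which we assume bounded, and a set $V\subseteq U\times\prod_i\Theta_i$ of possible pairs $(P,\theta)$.

Let $T$ be the disjoint union of the type spaces. For a type $t\in\Theta_i$, let $V_t=\{(P,\theta)\in V:\theta_i=t\}$, which we assume nonempty. A *profile* $b$ assigns a mixed action $b_t\in S_{a_i}$ to every type $t$ of every player $i$. As in [1], this assignment is arbitrary. The set $B$ of profiles is a product of simplices, and we give it the product topology. The worst-case payoff of $t\in\Theta_i$ is

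$$
\tau_t(b)=\inf_{(P,\theta)\in V_t}\pi_i(P;b_{\theta_1},\dots,b_{\theta_N}). \tag{1}
$$

**Definition 1.** The *regret* of type $t$ at $b$ is

$$
r_t(b)=\sup_{y}\tau_t(b_{-t},y)-\tau_t(b),
$$

where $(b_{-t},y)$ is $b$ with $b_t$ replaced by the mixed action $y$. A profile is an *$\varepsilon$-equilibrium* if $r_t(b)\le\varepsilon$ for every $t\in T$.

The $0$-equilibria are the robust-optimization equilibria of [1].

Our bounds involve two quantities. Let $O_t$ be the set of opposing type profiles $\theta_{-i}$ that occur in $V_t$. For a nonempty finite set $F\subseteq O_t$, define $\tau_t^F$ by restricting the infimum in (1) to pairs with $\theta_{-i}\in F$. Put

$$
R_t=\sup_B\tau_t-\inf_B\tau_t,\qquad \omega_t(F)=\sup_B\big(\tau_t^F-\tau_t\big).
$$

If payoffs lie in $[0,1]$, then $R_t\le1$. If $O_t$ is finite, then $\omega_t(O_t)=0$.

### 2.2. Nonexistence of exact equilibria

**Example 1.** Player 1 has types $n=1,2,\dots$, and player 2 has a single type. When player 1 has type $n$, the payoff matrix is

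$$
\begin{pmatrix}(1-1/n,\,-1)&(-1/n,\,0)\\(0,\,1)&(0,\,0)\end{pmatrix}.
$$

Let $x_n$ and $y$ be the probabilities that type $n$ and player 2 assign to their first actions. Their worst-case payoffs are $x_n(y-1/n)$ and $y(1-2\sup_n x_n)$.

Suppose every type of player 1 plays a best response. If $y=0$, then $x_n=0$ for all $n$, and player 2's only best response is $y=1$. If $y>0$, then $x_n=1$ for large $n$, and his only best response is $y=0$. Hence there is no equilibrium, contrary to [1, Theorem 8].

## 3. Existence of approximate equilibria in robust finite games

We use the following extension of Kakutani's theorem.

**Theorem 1 (Fan [8], Glicksberg [9]).** *Let $X$ be a nonempty compact convex subset of a locally convex Hausdorff space. Every correspondence from $X$ to $X$ with closed graph and nonempty convex values has a fixed point.*

Throughout this section, compact convex sets are nonempty and lie in locally convex Hausdorff spaces.

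### 3.1. Common responses to ordered payoff functions

Part (i) of the next lemma adapts the randomized pricing rule of Bergemann and Schlag [4], which holds a seller's regret to $1/e$ against an unknown valuation in $[0,1]$.

**Lemma 1.** *Let $f_1\le\dots\le f_m$ be continuous concave functions on a compact convex set $K$.*

*(i) If their values lie in an interval of length $R$, they have a common $c_mR$-maximizer.*

*(ii) If $f_m\le f_1+\omega$, they have a common $d_m\omega$-maximizer.*

*If $K=S_a$, both statements hold with $c_a$ and $d_a$ in place of $c_m$ and $d_m$, for every $m$.*

*Proof.* Let $u_k$ maximize $f_k$, and put $v_k=f_k(u_k)$. Then $v_1\le\dots\le v_m$.

(i) We may assume that $m\ge2$ and that the interval is $[0,1]$. Define

$$
w_0=c_m,\qquad w_k=\max\{v_k,c_m\},\qquad p_k=1-\frac{w_{k-1}}{w_k}\ge0\qquad(k\in[m]).
$$

By the inequality of arithmetic and geometric means,

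$$
\sum_{k=1}^m p_k\le m-m\Big(\frac{c_m}{w_m}\Big)^{1/m}\le m-m\,c_m^{1/m}=1.
$$

Also $p_kv_k=w_k-w_{k-1}$, both sides being zero when $v_k<c_m$. Let $x$ be a convex combination of $u_1,\dots,u_m$ that gives weight at least $p_k$ to each $u_k$. We have $f_k(u_l)\ge v_l$ for $l\le k$, and $f_k(u_l)\ge0$ for all $l$. Concavity gives

$$
f_k(x)\ge\sum_{l\le k}p_lv_l=w_k-c_m\ge v_k-c_m .
$$

(ii) Put $D_{kl}=f_k(u_k)-f_k(u_l)$. Then $D_{kk}=0$, and for $k<l$,

$$
D_{kl}+D_{lk}=\big(f_k(u_k)-f_l(u_k)\big)+\big(f_l(u_l)-f_k(u_l)\big)\le\omega .
$$

Hence every $p\in S_m$ satisfies $p^{\top}Dp\le\frac\omega2\big(1-\sum_kp_k^2\big)\le d_m\omega$. By the minimax theorem, some $z\in S_m$ has $(Dz)_k\le d_m\omega$ for all $k$. By concavity, $\sum_lz_lu_l$ is a common $d_m\omega$-maximizer.

Finally, let $K=S_a$, and let $\varepsilon=c_aR$ in case (i) and $\varepsilon=d_a\omega$ in case (ii). The $\varepsilon$-maximizers of each $f_k$ form a convex set. Any $a$ of these sets, with repetition allowed, intersect by what we have proved. Since $S_a$ has dimension $a-1$, Helly's theorem shows that all of them intersect. □

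### 3.2. From finite chains to arbitrary infima

The next theorem concerns an abstract game with an arbitrary set $T$ of agents. Regret is defined as in Definition 1.

**Theorem 2 (Chain Principle).** *Let $X=\prod_{t\in T}X_t$ be a product of compact convex sets. For each $t$, let $\varepsilon_t\ge0$, and let $\mathcal G_t$ be a nonempty family of continuous real functions on $X$, each concave in $x_t$. Assume that $\mathcal G_t$ is closed under finite minima and that $\tau_t=\inf_{g\in\mathcal G_t}g$ is real-valued. Assume also that:*

*(C) for all $t\in T$, all $x\in X$ and all $g_1\ge\dots\ge g_m$ in $\mathcal G_t$, the functions $g_k(x_{-t},\cdot)$ have a common $\varepsilon_t$-maximizer.*

*Then, for the payoffs $\tau_t$, some $x\in X$ satisfies $r_t(x)\le\varepsilon_t$ for every $t$.*

If every $\mathcal G_t$ is countable, one can write $\tau_t$ as the limit of a decreasing sequence and apply Theorem 1 to the common approximate maximizers of its terms. In general no such sequence exists. We instead settle countably many agents at a time, choosing their sequences so that the remaining agents need never push the true payoffs below the limits. The choice meets countably many requirements in turn, in the manner of Rasiowa and Sikorski [16].

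*Proof.* **Step 1: plans.** A *plan* $\Gamma$ assigns to each $t$ a finite nonincreasing sequence $\Gamma_t$ in $\mathcal G_t$, with all but finitely many of the sequences empty. Its *support* is the set of $t$ for which $\Gamma_t$ is nonempty. A plan $\Gamma'$ *extends* $\Gamma$ if each $\Gamma_t$ is an initial segment of $\Gamma'_t$. Let

$$
E(\Gamma)=\big\{x\in X:\ g(x_{-t},y)\le g(x)+\varepsilon_t\ \text{ for all }t\in T,\ g\text{ in }\Gamma_t,\ y\in X_t\big\}.
$$

This set is closed, and it can only shrink when $\Gamma$ is extended.

It is also nonempty. Let $\Phi_t(x)$ be the set of common $\varepsilon_t$-maximizers of the functions $g(x_{-t},\cdot)$ with $g$ in $\Gamma_t$; it is all of $X_t$ if $\Gamma_t$ is empty. This set is convex by concavity and nonempty by (C), and $\Phi_t$ has closed graph by continuity. Theorem 1 gives a fixed point of $\prod_t\Phi_t$, which is a point of $E(\Gamma)$.

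**Step 2: a maximal partial solution.** Call a pair $(A,Z)$, with $A\subseteq T$ and $Z\subseteq X$ closed, *good* if

- (a) $r_t(x)\le\varepsilon_t$ for all $t\in A$ and $x\in Z$;
- (b) $Z\cap E(\Gamma)\neq\emptyset$ for every plan $\Gamma$ whose support is disjoint from $A$.

The pair $(\emptyset,X)$ is good by Step 1. Order the good pairs by enlarging $A$ and shrinking $Z$. For a nonempty totally ordered family of good pairs, the union of the sets $A$ and the intersection of the sets $Z$ form a good pair; here (b) follows from compactness of $X$. By Zorn's lemma there is a maximal good pair $(A,Z)$. Applying (b) to the empty plan shows that $Z\ne\emptyset$. It therefore suffices to prove $A=T$. Suppose that $A\ne T$.

**Step 3: a sequence of plans.** From now on, all plans have support disjoint from $A$. A *test* of a plan $\Gamma$ consists of

- finitely many pairs $(g_k,\alpha_k)$, with $g_k$ occurring in $\Gamma$ and $\alpha_k$ rational;
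- finitely many pairs $(t_l,\beta_l)$, with $t_l$ in the support of $\Gamma$ and $\beta_l$ rational.

A plan has countably many tests, and they are also tests of each of its extensions. A point $x$ *passes* this test under an extension $\Gamma'$ of $\Gamma$ if

$$
x\in Z\cap E(\Gamma'),\qquad g_k(x)\le\alpha_k\ \text{ for all }k,\qquad h(x)\ge\beta_l\ \text{ for all }l\text{ and all }h\text{ in }\Gamma'_{t_l}.
$$

We say that $\Gamma'$ *refutes* the test if no point passes it under $\Gamma'$.

Start with any plan $\Gamma^0$ of nonempty support. At stage $n=0,1,\dots$, examine one test of $\Gamma^n$. If some extension of $\Gamma^n$ refutes it, let $\Gamma^{n+1}$ be such an extension. Otherwise let $\Gamma^{n+1}=\Gamma^n$.

We arrange that every test of every $\Gamma^m$ is examined infinitely often. To do so, list the tests of $\Gamma^m$ as soon as it is defined. Fix in advance a map $n\mapsto(m(n),j(n))$, with $m(n)\le n$, that takes every pair of nonnegative integers infinitely often. At stage $n$, examine test number $j(n)$ of $\Gamma^{m(n)}$.

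By (b) and compactness, there is a point $x^*\in Z\cap\bigcap_nE(\Gamma^n)$. Let $A'$ be the union of the supports of the $\Gamma^n$. It is nonempty and disjoint from $A$. For $t\in A'$, let $C_t$ be the set of functions that occur in some $\Gamma^n_t$, and put

$$
v_t=\inf_{g\in C_t}g(x^*).
$$

This number is finite, since it is at least $\tau_t(x^*)$. Let $Z'$ be the closed set of points $x\in Z\cap\bigcap_nE(\Gamma^n)$ such that, for all $t\in A'$,

$$
g(x)\le g(x^*)\ \text{ for all }g\in C_t,\qquad h(x)\ge v_t\ \text{ for all }h\in\mathcal G_t. \tag{2}
$$

We show that $(A\cup A',Z')$ is good, which contradicts maximality.

**Step 4: property (a).** For $t\in A$ it holds because $Z'\subseteq Z$. Let $t\in A'$, $x\in Z'$ and $y\in X_t$. For every $g\in C_t$,

$$
\tau_t(x_{-t},y)\le g(x_{-t},y)\le g(x)+\varepsilon_t\le g(x^*)+\varepsilon_t .
$$

Taking the infimum over $g$, and then using the second part of (2), gives

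$$
\tau_t(x_{-t},y)\le v_t+\varepsilon_t\le\tau_t(x)+\varepsilon_t.
$$

**Step 5: property (b).** Suppose that $Z'\cap E(\Lambda)=\emptyset$ for a plan $\Lambda$ with support disjoint from $A\cup A'$. The conditions (2) are equivalent to requiring $g(x)\le\alpha$ for all rational $\alpha>g(x^*)$ and $h(x)\ge\beta$ for all rational $\beta<v_t$. By compactness, finitely many of the closed conditions defining $Z'\cap E(\Lambda)$ are already inconsistent. Thus, for some $m$,

$$
Z\cap E(\Gamma^m)\cap E(\Lambda)\cap\bigcap_k\{g_k\le\alpha_k\}\cap\bigcap_l\{h_l\ge\beta_l\}=\emptyset . \tag{3}
$$

Here the intersections are finite, each $g_k$ lies in some $C_t$, each $h_l$ lies in $\mathcal G_{t_l}$ for some $t_l\in A'$, and the rationals satisfy $\alpha_k>g_k(x^*)$ and $\beta_l<v_{t_l}$.

The pairs $(g_k,\alpha_k)$ and $(t_l,\beta_l)$ form a test of $\Gamma^n$ for all large $n$. This test is examined at some stage $n\ge m$. Extend $\Gamma^n$ as follows. First add the sequences of $\Lambda$, which is possible because the two supports are disjoint. Then, for each $l$, append to the sequence of $t_l$ the minimum of its last term and $h_l$. A point passing the test under this extension would belong to the set in (3). So this extension refutes the test, and by construction $\Gamma^{n+1}$ refutes it too.

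However, $x^*$ passes the test under $\Gamma^{n+1}$. It lies in $Z\cap E(\Gamma^{n+1})$ and satisfies $g_k(x^*)<\alpha_k$. Every $h$ in $\Gamma^{n+1}_{t_l}$ belongs to $C_{t_l}$, so $h(x^*)\ge v_{t_l}>\beta_l$. This contradiction proves (b), and with it the theorem. □

### 3.3. The existence theorem

**Theorem 3 (Existence of Approximate Equilibria in Robust Finite Games).** *Consider a robust finite game with a bounded uncertainty set and arbitrary type spaces. For every type $t$, fix a nonempty finite set $F_t\subseteq O_t$. There is a profile $b$ such that, for every player $i$ and every $t\in\Theta_i$,*

$$
r_t(b)\le\min\left\{\Big(1-\frac1{a_i}\Big)^{a_i}R_t,\ \ \frac12\Big(1-\frac1{a_i}\Big)\,\omega_t(F_t)\right\}. \tag{4}
$$

*In particular, if payoffs lie in $[0,1]$ and every player has at most $a$ actions, there is a $(1-1/a)^a$-equilibrium at which every type with $O_t$ finite has regret zero.*

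*Proof.* We apply Theorem 2 with $X=B$. Each $\tau_t^F$ depends on finitely many coordinates of $b$. It is an infimum of multilinear functions with uniformly bounded coefficients, so it is Lipschitz in those coordinates and concave in $b_t$. Moreover,

$$
\min\{\tau_t^F,\tau_t^{F'}\}=\tau_t^{F\cup F'},\qquad \inf_{F\supseteq F_t}\tau_t^F=\tau_t .
$$

Take

$$
\mathcal G_t=\Big\{\min\big\{\tau_t^F,\ \sup_B\tau_t\big\}:\ F_t\subseteq F\subseteq O_t,\ F\text{ finite}\Big\}.
$$

This family is closed under finite minima and has infimum $\tau_t$. Its members are continuous and concave in $b_t$. They take values in $[\inf_B\tau_t,\sup_B\tau_t]$, and they lie between $\tau_t$ and $\tau_t+\omega_t(F_t)$. Let $\varepsilon_t$ be the right side of (4). Part (i) or part (ii) of Lemma 1, according to which term is smaller, verifies (C). This proves (4).

For the last assertion, take $F_t=O_t$ whenever $O_t$ is finite. □

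With finite type spaces we may take $F_t=O_t$ for all $t$. Then (4) gives an exact equilibrium, which is the conclusion of [1, Theorems 2 and 6].

## 4. Optimality of the constants

We now turn ordered families of functions without a good common response into games without a good approximate equilibrium. The construction passes through an infinite system of threshold conditions that has no solution.

### 4.1. A network without a solution

A *network* is a countable set $Q$ of nodes, where each node $q$ has a nonempty set of inputs $I(q)\subseteq Q$ and a threshold $\kappa_q\in\{1/4,3/4\}$. A bounded map $s:Q\to\mathbb R$ is a *solution* if, for every $q$, the number $m_q=\inf_{p\in I(q)}s_p$ satisfies

$$
m_q\le\kappa_q-\tfrac14\ \Longrightarrow\ s_q\ge1,\qquad m_q\ge\kappa_q+\tfrac14\ \Longrightarrow\ s_q\le0. \tag{5}
$$

The following network combines the purification gate of Deligkas, Fearnley, Hollender and Melissourgos [6] with dependence on the tail of a sequence, the device behind Peleg's infinite-player game without equilibrium [14].

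**Lemma 2.** *There is a network with no solution.*

*Proof.* The nodes are $\mathsf y$ and $\mathsf u_n,\mathsf u'_n,\mathsf v_n,\mathsf v'_n,\mathsf w_n$ for $n\ge0$. Their inputs are

$$
I(\mathsf u'_n)=I(\mathsf v'_n)=\{\mathsf v_n\},\qquad I(\mathsf u_n)=\{\mathsf u'_n\},\qquad I(\mathsf v_{n+1})=\{\mathsf v'_n\},
$$

$$
I(\mathsf w_n)=\{\mathsf u_m:m\ge n\},\qquad I(\mathsf y)=\{\mathsf w_n:n\ge0\},\qquad I(\mathsf v_0)=\{\mathsf y\}.
$$

The nodes $\mathsf v'_n$ have threshold $3/4$, and all others have threshold $1/4$.

Suppose $s$ is a solution. Call a node *low* if its value is at most $0$, *high* if its value is at least $1$, and *pure* in either case. By (5), a node with a low input is high, and a node whose inputs are all high is low. Thus, if $\mathsf v_n$ is pure, then $\mathsf u_n$ and $\mathsf v_{n+1}$ are pure of the same kind as $\mathsf v_n$.

Further, $\mathsf u'_n$ is low if $s_{\mathsf v_n}\ge1/2$, and $\mathsf v'_n$ is high if $s_{\mathsf v_n}\le1/2$. So at least one of $\mathsf u_n$ and $\mathsf v_{n+1}$ is always pure. Whether or not some $\mathsf v_n$ is pure, it follows that $\mathsf u_n$ is pure for all large $n$.

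If infinitely many $\mathsf u_n$ are low, then every $\mathsf w_n$ is high and $\mathsf y$ is low. Then $\mathsf v_0$ is high, so every $\mathsf u_n$ is high, a contradiction. Otherwise $\mathsf u_n$ is high for all large $n$, so some $\mathsf w_n$ is low and $\mathsf y$ is high. Then $\mathsf v_0$ is low, so every $\mathsf u_n$ is low, again a contradiction. □

### 4.2. Encoding the network in mixed actions

Fix the network $Q$ of Lemma 2, an integer $a\ge2$, and numbers $c,\delta\in(0,1)$. Let $f_1\le\dots\le f_a$ be linear functions on $S_a$, and put $\rho_k=\max f_k-f_k$. Assume that

$$
f_a\le f_1+1,\qquad \max_{k\in[a]}\rho_k(x)\ge c\quad\text{for all }x\in S_a. \tag{6}
$$

Define affine functions $\sigma_k=(c-\rho_k)/\delta$. Then $\min_k\sigma_k(x)\le0$ for every $x$, and $\sigma_k(x)\ge1$ exactly when $\rho_k(x)\le c-\delta$.

Our types will be the words in $W=Q^{a-1}$. For $t=(q_1,\dots,q_{a-1})\in W$ and $k\in[a-1]$, put

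$$
\kappa_k(t)=\kappa_{q_k},\qquad J_k(t)=\big\{t'\in W:\ t'\text{ begins with }(q_1,\dots,q_{k-1},p)\text{ for some }p\in I(q_k)\big\}.
$$

Given a map $x:W\to S_a$, call a function $\varphi$ on $S_a$ *admissible for $t$* if

$$
\varphi=\inf_{k\in[a-1],\ t'\in J_k(t)}\big[\lambda_{k,t'}f_k+(1-\lambda_{k,t'})f_a\big], \tag{7}
$$

where the numbers $\lambda_{k,t'}\in[0,1]$ satisfy

$$
\begin{aligned}
\sigma_k(x(t'))\le\kappa_k(t)-\tfrac18\ &\Longrightarrow\ \lambda_{k,t'}\ge1-\delta,\\
\sigma_k(x(t'))\ge\kappa_k(t)+\tfrac18\ &\Longrightarrow\ \lambda_{k,t'}\le\delta .
\end{aligned} \tag{8}
$$

A mixed action with low regret may reveal no more about the function being maximized than that one of the $a$ candidates is excluded. The nested copies of $Q$ in $W$ make this weak information sufficient. The argument is in the spirit of Beigel's nonspeedup theorem (see [3]).

**Lemma 3.** *For every map $x:W\to S_a$, there are $t\in W$ and $k\in[a]$ such that $\rho_k(x(t))>c-\delta$ and every function $\varphi$ admissible for $t$ satisfies $|\varphi-f_k|\le\delta$.*

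*Proof.* For $k<a$, say that level $k$ of $t$ is

- *on* if $\sigma_k(x(t'))\le\kappa_k(t)-1/8$ for some $t'\in J_k(t)$;
- *off* if $\sigma_k(x(t'))\ge\kappa_k(t)+1/8$ for all $t'\in J_k(t)$.

Level $a$ is always on. Say that $t$ *selects* $k$ if level $k$ is on and all smaller levels are off.

Suppose $t$ selects $k$, and let $\varphi$ be admissible for $t$. The terms of (7) at levels below $k$ are at least $f_a-\delta$, and all other terms are at least $f_k$. Hence $\varphi\ge f_k-\delta$. If $k<a$, some term at level $k$ is at most $f_k+\delta$. If $k=a$, every term is at most $f_k$. Thus $|\varphi-f_k|\le\delta$.

It remains to rule out the possibility that

$$
\sigma_k(x(t))\ge1\quad\text{whenever }t\text{ selects }k. \tag{9}
$$

Assume (9). Whether level $k<a$ of $t$ is on or off depends only on the first $k$ letters of $t$, so we apply these terms to that prefix. For a word $w$ of length $k\in[a-1]$, put

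$$
s(w)=\inf\{\sigma_k(x(t)):\ t\in W\text{ begins with }w\}.
$$

Call a word of length at most $a-1$ *faulty* if each of its nonempty prefixes $w$, including the word itself, is off and has $s(w)>0$. The empty word is faulty. A faulty word $t$ of length $a-1$ would select $a$, so $\sigma_a(x(t))\ge1$ by (9). It would also have $\sigma_k(x(t))>0$ for all $k<a$, contradicting $\min_k\sigma_k\le0$.

Let $h$ be a faulty word of greatest length, say $k-1$. We have just shown that $k\le a-1$. Put $s_q=s(hq)$ for $q\in Q$. For any $t$ beginning with $hq$,

$$
m_q=\inf_{p\in I(q)}s_p=\inf_{t'\in J_k(t)}\sigma_k(x(t')).
$$

If $m_q\le\kappa_q-1/4$, then $hq$ is on. Every $t$ beginning with $hq$ then selects $k$, and $s_q\ge1$ by (9). If $m_q\ge\kappa_q+1/4$, then $hq$ is off. Since $h$ is faulty and $hq$ is not, $s_q\le0$. So $(s_q)$ is a solution of the network, contrary to Lemma 2. □

### 4.3. Games that approach the bounds

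The first construction amplifies small differences in probability by averaging over many players, as is done for graphical games in [7].

**Theorem 4 (Optimality of the First Constant).** *Let $a\ge2$ and $0\le\varepsilon<(1-1/a)^a$. For every sufficiently large $N$, there is an $N$-player robust game with $a$ actions per player, payoffs in $[0,1]$, a finite uncertainty set and countable type spaces that has no $\varepsilon$-equilibrium.*

*Proof.* Put $c=c_a$, $\delta=(c-\varepsilon)/3$, and

$$
v_j=(1-1/a)^{a-j},\qquad f_k(x)=\sum_{j\le k}v_jx_j .
$$

Then $0\le f_1\le\dots\le f_a\le1$ and $\max f_k=v_k$. To verify (6), take the probability weights $\mu_k=v_1/v_k-v_1/v_{k+1}$ for $k<a$ and $\mu_a=v_1/v_a$. Since $\sum_{k\ge j}\mu_k=v_1/v_j$, we have $\sum_k\mu_kf_k(x)=v_1$ for all $x\in S_a$. Also $\sum_k\mu_kv_k=(a-1)v_1/a+v_1$. Therefore

$$
\sum_k\mu_k\rho_k(x)=(1-1/a)v_1=c,
$$

which gives (6).

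Give every player a copy of $W$ as his type space. For each player $i$, each $t\in W$, each $k\in[a-1]$ and each $t'\in J_k(t)$, include the following pair in $V$. Player $i$ has type $t$, and all other players have type $t'$. The other players receive $1$ at every action profile. At the action profile $(j_1,\dots,j_N)$, player $i$ receives $f_k(e_{j_i})$ if

$$
\frac1{N-1}\sum_{l\ne i}\sigma_k(e_{j_l})<\kappa_k(t), \tag{10}
$$

and $f_a(e_{j_i})$ otherwise. Only finitely many payoff matrices occur.

Consider any profile. Write $b^i(t)$ for the mixed action of type $t$ of player $i$, and put $x(t)=\frac1N\sum_ib^i(t)$. Pairs that pay player $i$ the constant $1$ do not affect his worst case. So the worst-case payoff of his type $t$, as a function of its own mixed action, has the form (7). Here $\lambda_{k,t'}$ is the probability of (10) when each player $l\neq i$ uses $b^l(t')$.

Let $M$ bound all the $|\sigma_k|$ on $S_a$. The left side of (10) has mean within $2M/N$ of $\sigma_k(x(t'))$ and variance at most $M^2/(N-1)$. Take $N$ so large that $2M/N\le1/16$ and $256M^2/(N-1)\le\delta$. By Chebyshev's inequality, the left side of (10) differs from $\sigma_k(x(t'))$ by less than $1/8$ with probability at least $1-\delta$. Hence (8) holds, and the worst-case payoff of type $t$ of every player is admissible for $t$.

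Let $t$ and $k$ be given by Lemma 3. The regret of type $t$ of player $i$ is at least $\rho_k(b^i(t))-2\delta$. Since $\rho_k$ is affine, the average of these $N$ regrets is at least

$$
\rho_k(x(t))-2\delta>c-3\delta=\varepsilon .
$$

So one of them exceeds $\varepsilon$. □

**Theorem 5 (Optimality of the Second Constant).** *Let $a\ge2$ and $0\le\varepsilon<\frac12(1-1/a)$. There is a two-player robust game with $a_1=a$, $a_2=2$, a finite uncertainty set and countable type spaces that has the following properties.*

*(i) There are singletons $F_t\subseteq O_t$ such that $\omega_t(F_t)\le1$ for all types of player 1 and $\omega_t(F_t)=0$ for all types of player 2.*

*(ii) At every profile where all types of player 2 have regret at most $1$, some type of player 1 has regret greater than $\varepsilon$.*

*In particular, the game has no $\varepsilon$-equilibrium.*

*Proof.* Put $c=d_a$, $\delta=(c-\varepsilon)/3$, and

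$$
f_k(x)=\sum_{j=1}^a\frac ja\,x_j+\sum_{j\le k}x_j .
$$

Then $f_1\le\dots\le f_a\le f_1+1$ and $\max f_k=1+k/a$. The average of $f_k(x)$ over $k$ is $(a+1)/a$ for every $x\in S_a$. So the average of $\rho_k(x)$ is

$$
1+\frac{a+1}{2a}-\frac{a+1}{a}=c,
$$

and (6) holds.

Let $\Theta_1=W$ and $\Theta_2=W\times[a-1]\times\{1/4,3/4\}$. We describe a payoff matrix by its expected payoffs when player 1 uses $x\in S_a$ and player 2 takes his first action with probability $y$. Let $K$ be a constant larger than all the other payoffs below. The set $V$ contains two kinds of pairs.

1. For $t\in W$, $k\in[a-1]$ and $t'\in J_k(t)$, the types are $t$ and $(t',k,\kappa_k(t))$. Player 1 receives $yf_k(x)+(1-y)f_a(x)$, and player 2 receives $K$.
2. For $(t',k,\kappa)\in\Theta_2$, the types are $t'$ and $(t',k,\kappa)$. Player 1 receives $K$, and player 2 receives $(8/\delta)\,y\,(\kappa-\sigma_k(x))$.

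Only finitely many payoff matrices occur.

The worst case of a type of player 2 is always attained at its unique pair of the second kind, so $\omega_t(F_t)=0$ for the corresponding singleton. For a type $t$ of player 1, let $F_t$ consist of the opposing type in one of its pairs of the first kind. As functions of its own mixed action, $f_1\le\tau_t\le\tau_t^{F_t}\le f_a$. This proves (i).

Now suppose that all types of player 2 have regret at most $1$, and let $x(t)$ be the mixed action of type $t$ of player 1. Consider a type $(t',k,\kappa)$ that plays $y$. If $\sigma_k(x(t'))\le\kappa-1/8$, its regret is at least $(1-y)/\delta$, so $y\ge1-\delta$. If $\sigma_k(x(t'))\ge\kappa+1/8$, its regret is at least $y/\delta$, so $y\le\delta$.

Thus the worst-case payoff of each type $t$ of player 1 is admissible for $t$. By Lemma 3, some such type has regret greater than $c-3\delta=\varepsilon$. □

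## 5. Robust games with infinite action spaces

Theorem 2 makes no assumption on dimension, so we can also drop finiteness of the action sets. Let each player have a nonempty compact metric action space, and let his mixed actions be its Borel probability measures. An element $P$ of $U$ is now an $N$-tuple of payoff functions on the product of the action spaces. Formula (1) and Definition 1 are unchanged.

**Theorem 6 (Existence with Compact Action Spaces).** *Suppose that all payoff functions in $U$ are upper semicontinuous with values in $[0,1]$. Then, for arbitrary type spaces, the robust game has a $1/e$-equilibrium. No smaller constant holds for all games in this class.*

*Proof.* Let $X_t$ be the set of mixed actions of type $t$, with the weak\* topology. It is compact and convex. For $t\in\Theta_i$, let $\mathcal G_t$ consist of the finite minima of functions

$$
b\longmapsto\int\phi\ d(b_{\theta_1}\otimes\dots\otimes b_{\theta_N}),
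$$

where $(P,\theta)\in V_t$ and $\phi$ is a continuous function with $P^i\le\phi\le1$. These minima are continuous, concave in $b_t$, and take values in $[0,1]$.

Each $P^i$ is the pointwise limit of a decreasing sequence of such functions $\phi$. By monotone convergence, $\inf_{g\in\mathcal G_t}g=\tau_t$. Since $c_m<1/e$ for every $m$, Lemma 1(i) gives (C) with $\varepsilon_t=1/e$. Theorem 2 now yields a $1/e$-equilibrium.

The last assertion follows from Theorem 4, because $c_a\to1/e$. □

When $U$ and the type spaces are singletons, Theorem 6 gives a statement about ordinary discontinuous games. Every game with finitely many players, compact metric action spaces and upper semicontinuous payoffs in $[0,1]$ has a $1/e$-equilibrium in mixed strategies.

## 6. Conclusions

With infinite type spaces, a bounded uncertainty set does not guarantee an equilibrium of a robust finite game, nor arbitrarily good approximate equilibria. For payoffs in $[0,1]$ and $a$ actions per player, the least error that can be guaranteed over all numbers of players and all type spaces is exactly $(1-1/a)^a$. This guarantee is compatible with exact optimization by every type that considers only finitely many opposing type profiles possible.

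We have not determined the least such error for a fixed number of players, or whether $1/e$ is optimal in the complete-information case of Theorem 6. Our strategies, like those of [1], are arbitrary functions of the type, and we make no claim that they can be chosen measurable on uncountable type spaces.
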